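# A Simple Deterministic Rounding for Broadcast Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider offline broadcast scheduling of $n$ unit-size pages on a single server, with the objective of minimizing the average response time. Bansal, Charikar, Krishnaswamy and Li showed how to find a schedule of cost $3\cdot\mathrm{OPT}+O(\log^{1.5} n\sqrt{\log\log n})$ by repeated use of a modified Lovett–Meka partial coloring theorem.

We give a short, self-contained proof of their result. The rounding decreases one explicit potential until the solution is integral, and needs no partial coloring, dyadic decomposition or concentration inequality. It is deterministic and achieves $3\cdot\mathrm{OPT}+O(\log^{1.5}n)$. A small change replaces the factor 3 by $1+O(1/\log n)$.

## 1 Introduction

In broadcast scheduling, a server holds $n\ge2$ pages and can broadcast one of them in each slot $t=1,2,\dots$. Requests arrive at integer times $r\ge0$ and are all known in advance. A request for page $p$ that arrives at time $r$ is served in the first slot $t>r$ in which $p$ is broadcast, and its response time is $t-r$. Let $w_{pr}$ be the fraction of all requests that ask for $p$ at time $r$. The *cost* of a schedule is its average response time, and OPT is the least possible cost. Cycling through the pages shows that $\mathrm{OPT}\le n$, and clearly $\mathrm{OPT}\ge1$.

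The problem is NP-hard [7], and the early algorithms needed a faster server [8]. Without extra speed, Bansal, Charikar, Khanna and Naor [2] obtained an $O(\sqrt n)$ approximation, which Bansal, Coppersmith and Sviridenko [4] improved to $O(\log^2n/\log\log n)$. The best bound we know of is the main algorithmic theorem of Bansal, Charikar, Krishnaswamy and Li [3, Theorem 1.1]: a schedule of cost $3\cdot\mathrm{OPT}+O(\log^{1.5}n\sqrt{\log\log n})$ can be found in randomized polynomial time. That paper also proves an integrality gap and hardness results, which we do not revisit.

**Our Results.** We give a simpler proof of that theorem, in a slightly stronger form.

**Theorem 1.1.** *A schedule of cost at most $3\cdot\mathrm{OPT}+O(\log^{1.5}n)$ can be found in deterministic polynomial time.*

In particular, this is an $O(\log^{1.5}n)$ approximation. Changing one rule in the algorithm improves the leading factor.

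**Theorem 1.2.** *A schedule of cost at most $(1+O(1/\log n))\cdot\mathrm{OPT}+O(\log^{1.5}n)$ can be found in deterministic polynomial time.*

This also implies the trade-off in [3, Theorem 1.2], whose leading factor is $2+\gamma$.

Like [3], we work in the framework of [4]. An LP solution is cut into *blocks*, each with $O(\log n)$ fractional broadcasts of one page. One of several local schedules, called *shifts*, must then be chosen in every block. The proof in [3] makes this choice in $O(\log n)$ rounds. Each round builds a new LP on dyadic intervals of transmissions and treats its long and short intervals differently. It then applies a variant of the Lovett–Meka theorem [10], obtained by modifying the analysis of their random walk.

We replace all of this by descent on the potential

$$\text{(scaled cost)}+\text{(soft maximum of the load errors)}+\ln\Big(1+\sum_S x_S(1-x_S)\Big),$$

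where $x_S$ is the extent to which shift $S$ is chosen. When $m$ variables are fractional, a dimension count gives a direction in which the second term has curvature $O(1/m)$. The third term has curvature $-\Omega(1/m)$ in every direction. Both scale as $1/m$, so a single choice of the soft maximum lets the third term win for every $m$. Hence the potential can be decreased until nothing is fractional. The only outside facts we use are that linear programming and Gaussian elimination take polynomial time.

Several ingredients are borrowed, although we prove everything we need.

- Blocks, shifts, backlog, the factor 3 and the reduction to a polynomial time horizon come from [4], which builds on [2].
- Holding the error fixed at a few checkpoints goes back to Bohus [6], and a similar device is used in [4].
- Bounding the $\ell_2$ norm of a constraint by its $\ell_1$ and $\ell_\infty$ norms follows [3].
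- Our rounding bound is the analogue of the $O(\sqrt\ell\log n)$ discrepancy bound for $\ell$ permutations, proved by partial coloring in [13].
- Moving along a direction of favorable curvature is the principle of pipage rounding [1] and of the discrepancy algorithms in [9, 5, 11]. The closest such argument is that of Reis and Song [12]. They prove Spencer's theorem by showing that a potential involving the remaining variance has only nearly integral minimizers.

Our contribution is the potential above and its combination with checkpoints, together with short stopping rules for forming the blocks.

**Organization.** Section 2 proves Theorem 1.1. Section 3 gives the change needed for Theorem 1.2. Appendix A handles the time horizon and finite precision.

## 2 A Simpler Algorithm for Broadcast Scheduling

We first build a *tentative schedule*, which may broadcast several pages in one slot. It has *backlog* $\Delta$ if it makes at most $t-s+\Delta$ broadcasts in every interval $(s,t]$.

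**Lemma 2.1.** *A tentative schedule of cost $C$ and backlog $\Delta$ can be efficiently converted into a schedule of cost at most $C+\Delta$.*

*Proof.* Put each broadcast into a first-in first-out queue at its tentative slot, and perform one queued broadcast per slot. Consider a broadcast with tentative slot $t$. Let $s<t$ be the last slot at whose end the queue is empty, or $0$ if there is none. From slot $s+1$ until this broadcast is performed, the server is busy with broadcasts from $(s,t]$. So it is performed by time $s+(t-s+\Delta)=t+\Delta$. ∎

By the next lemma, proved in Appendix A.1, we may assume that all requests arrive before time $T:=n^3$.

**Lemma 2.2.** *Suppose cost $\rho\cdot\mathrm{OPT}+\beta$ is achievable in deterministic polynomial time when all requests arrive before time $n^3$, where $\rho,\beta\ge0$ depend only on $n$. Then cost $\rho\cdot\mathrm{OPT}+\rho+2\beta+2$ is achievable in deterministic polynomial time on all instances.*

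**The LP Relaxation.** Let $y_{pt}$ be the amount of page $p$ broadcast in slot $t$. It is a variable for $t\le T+n$, and we fix $y_{pt}=1/n$ for all later $t$. Call $y_p(r,t]=\sum_{r<s\le t}y_{ps}$ the *mass* of $(r,t]$, and define the fractional response time

$$\sigma_p(r)=\sum_{t\ge r}\big(1-y_p(r,t]\big)^+ .$$

The first term is 1, and at most $T+2n$ terms are nonzero. Thus

$$1\le\sigma_p(r)\le 2T\qquad\text{for all }r\ge0. \tag{2.1}$$

We solve

$$\min\sum_{p,r}w_{pr}\,\sigma_p(r)\qquad\text{s.t.}\qquad\sum_p y_{pt}\le1\ \ \forall t,\qquad y\ge0,$$

which is a linear program once each positive part gets its own variable. An optimal schedule serves all requests by slot $T+n$, since it need not idle or repeat a page after the last arrival. For that schedule, $\sigma_p(r)$ is the true response time of each request. So the LP value is at most OPT.

**Notation.** From now on $y$ is an optimal solution, and $K=\lceil\log_2 2T\rceil+2=O(\log n)$. We drop the subscript $p$ when the page is fixed.

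### 2.1 Phase 1: Forming Blocks and Shifts

**Blocks.** For each page, divide time into consecutive blocks, starting at $0$. The block that starts at $a$ is $(a,b]$, where $b$ is the first time after $a$ with

$$\sigma(b)<2^{\lfloor y(a,b]\rfloor}. \tag{2.2}$$

Call a time $r\in[a,b)$ *exposed* if $y(r,b]<1$. Its *penalty* $\pi(r)$ is $\sigma(b)$ if it is exposed, and $0$ otherwise.

**Lemma 2.3.** *Every block has mass between $1$ and $K$, and $\pi(r)\le2\sigma(r)$ for all $r$.*

*Proof.* By (2.1), condition (2.2) fails while the mass is below 1 and holds once it reaches $K-1$. A slot adds at most 1 to the mass, which gives the first claim. If $r$ is exposed, then $\sigma(b)<2^{\lfloor y(a,r]\rfloor+1}\le2\sigma(r)$, because (2.2) holds at $b$ and fails at $r$. ∎

For each page, keep the blocks up to and including the first one with $a\ge T$. Mass accrues at rate $1/n$ after time $T+n$, so all these blocks end by time $H:=T+n+2Kn$.

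**Shifts.** For a block $B=(a,b]$ of page $p$, let $Y_B(t)$ be the mass of $p$ in the slots of $B$ up to time $t$. An offset $\alpha\in[0,1)$ defines a *shift* $S$ of $B$, which broadcasts $p$ in each slot where $\lfloor Y_B(t)+\alpha\rfloor$ increases. It makes exactly $\lfloor Y_B(t)+\alpha\rfloor$ broadcasts up to time $t$, and we define its *error* as

$$f_S(t)=\lfloor Y_B(t)+\alpha\rfloor-Y_B(t),\qquad 0\le t\le H.$$

Each of these floors changes at most once as $\alpha$ grows, so $B$ has at most $b-a+1$ distinct shifts. The total number $M$ of shifts is therefore at most $2nH$.

Let $P$ be the set of vectors $x\in\mathbb R^M_{\ge0}$ that sum to 1 over the shifts of each block. An integral $X\in P$ picks one shift per block, and so defines a tentative schedule. Let $x^*\in P$ give each shift its probability under a uniformly random offset. For any $x\in\mathbb R^M$, write

$$D_x(t)=\sum_S x_Sf_S(t).$$

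**Lemma 2.4.** *For any blocks with masses between $1$ and $K$, the following hold.*

*(i) Each shift has $f_S(0)=0$, $|f_S|\le1$ and $\sum_{t=1}^H|f_S(t)-f_S(t-1)|\le L$, where $L=2K+1$. Moreover, $D_{x^*}=0$.*

*(ii) The tentative schedule of an integral $X\in P$ has backlog $2\|D_X\|_\infty$.*

*(iii) We can compute $c\in\mathbb R^M_{\ge0}$ such that each such schedule has cost at most $c\cdot X$, and*

$$c\cdot x^*\le\sum_{p,r}w_{pr}\big(\sigma_p(r)+\pi_p(r)\big).$$

*Proof.* (i) The first two claims are immediate. The function $f_S$ is the difference of two nondecreasing functions that grow by at most $K+1$ and $K$, which bounds its variation. Finally, $D_{x^*}=0$ because $\mathbb E_\alpha\lfloor z+\alpha\rfloor=z$ for every real $z$.

(ii) There are no broadcasts after $H$. For $s<t\le H$, the number in $(s,t]$ is

$$\sum_B\big(Y_B(t)-Y_B(s)\big)+D_X(t)-D_X(s),$$

and the sum over $B$ is at most $t-s$ by the LP constraints.

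(iii) Let $S$ be a shift of $B=(a,b]$ and let $a\le r<b$. Define $\mathrm{wait}_S(r)$ as the time from $r$ to the next broadcast of $S$, or to $b$ if there is none. It counts the times $t\in[r,b)$ for which $S$ has no broadcast in $(r,t]$. Under a uniform offset, this event has probability $(1-y(r,t])^+$. Hence

$$\mathbb E_\alpha\,\mathrm{wait}_S(r)\le\sigma(r). \tag{2.3}$$

Now take a request at time $r$ for the page $p$ of $B$. Let $S$ and $S'$ be the shifts chosen in $B$ and in the next block of $p$. If $r$ is not exposed, then $S$ broadcasts in $(r,b]$, and the response time is $\mathrm{wait}_S(r)$. If $r$ is exposed, the response time is at most $\mathrm{wait}_S(r)+\mathrm{wait}_{S'}(b)$, since $S'$ makes at least one broadcast.

Accordingly, charge $w_{pr}\mathrm{wait}_S(r)$ to every shift $S$ of $B$. If $r$ is exposed, also charge $w_{pr}\mathrm{wait}_{S'}(b)$ to every shift $S'$ of the next block. Let $c_S$ be the total charge to $S$. Then $c\cdot X$ bounds the cost, and (2.3) gives the bound on $c\cdot x^*$. ∎

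### 2.2 Phase 2: Choosing One Shift per Block

The rounding uses only property (i).

**Theorem 2.1.** *Let $M\ge2$ shifts be partitioned into blocks, with rational costs $c\ge0$. Suppose the rational errors $f_S$ and the rational point $x^*\in P$ satisfy property (i) of Lemma 2.4 for some integer $L\ge1$. Then an integral $X\in P$ with*

$$c\cdot X+2\|D_X\|_\infty\le c\cdot x^*+O\big(\sqrt L\,\log(MH)\big)$$

*can be found deterministically, in time polynomial in the input length and in $c\cdot x^*$.*

In our case $L=O(\log n)$ and $M,H\le\mathrm{poly}(n)$. Lemmas 2.3 and 2.4 give $c\cdot x^*\le3\cdot\mathrm{OPT}\le3n$. By Lemmas 2.4 and 2.1, $X$ yields a schedule of cost at most $3\cdot\mathrm{OPT}+O(\log^{1.5}n)$. With Lemma 2.2, this proves Theorem 1.1.

#### 2.2.1 Proof of Theorem 2.1: Decreasing a Potential

**The Potential.** Let $\lambda=1/(8\sqrt L)$. For $x\in P$, define

$$\Phi(x)=\sum_{t=0}^H\sum_{\varepsilon=\pm1}e^{\varepsilon\lambda D_x(t)},\qquad V(x)=1+\sum_Sx_S(1-x_S),$$

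$$F(x)=\frac\lambda2\,c\cdot x+\ln\Phi(x)+\ln V(x).$$

Since $\ln\Phi(x)\ge\lambda\|D_x\|_\infty$, $1\le V\le M+1$ and $D_{x^*}=0$, we have

$$F(x)\ge\frac\lambda2\big(c\cdot x+2\|D_x\|_\infty\big)\ge0,\qquad F(x^*)\le\frac\lambda2\,c\cdot x^*+\ln(2H+2)+\ln(M+1). \tag{2.4}$$

So it suffices to move from $x^*$ to an integral point without increasing $F$.

Fix a non-integral $x\in P$. Let $A$ be the set of shifts with $0<x_S<1$, and let $m=|A|$. A block that has one shift in $A$ has at least two. Hence $m\ge2$, and there are at most $m/2$ such blocks.

**Lemma 2.5.** *There is a subspace $U$ of dimension at least $m/4$ whose vectors are supported on $A$ and sum to zero on each block, with the following property. For every $t$, there is a vector $g_t$ with $\|g_t\|_2^2\le8L$ such that $D_u(t)=g_t\cdot u$ for all $u\in U$.*

*Proof.* The accumulated variation

$$v(t)=\sum_{S\in A}\sum_{s=1}^t|f_S(s)-f_S(s-1)|$$

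grows from $0$ to at most $mL$. Group the times by the value of $\lfloor v(t)/(4L)\rfloor$, and call the first time of each group its *checkpoint*. There are at most $m/4$ checkpoints besides time $0$, where all errors vanish.

Let $U$ consist of the vectors $u$ supported on $A$ that sum to zero on each block and have $D_u=0$ at each checkpoint. Then $\dim U\ge m-m/2-m/4=m/4$.

For a time $t$ with checkpoint $t'$, let $g_t$ have entry $f_S(t)-f_S(t')$ for $S\in A$, and $0$ elsewhere. For $u\in U$ we get $D_u(t)=D_u(t)-D_u(t')=g_t\cdot u$. Also $\|g_t\|_1\le v(t)-v(t')\le4L$ and $\|g_t\|_\infty\le2$, so $\|g_t\|_2^2\le8L$. ∎

**Lemma 2.6.** *Let $u_1,\dots,u_d$ be any orthonormal basis of $U$. Some $u\in\{\pm u_1,\dots,\pm u_d\}$ satisfies*

$$F(x+\delta u)\le F(x)-\frac{\delta^2}{2m}\qquad\text{for all }\delta\in[0,1]\text{ with }x+\delta u\in P.$$

*Proof.* Let $\mathbb E$ denote the average over pairs $(t,\varepsilon)$ with weights $e^{\varepsilon\lambda D_x(t)}/\Phi(x)$. For every $t$,

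$$\sum_{i=1}^d D_{u_i}(t)^2=\sum_{i=1}^d(g_t\cdot u_i)^2\le\|g_t\|_2^2\le8L.$$

Since $d\ge m/4$, some basis vector $u$ has $\mathbb E[D_u(t)^2]\le32L/m$. The same display shows that $|\lambda\delta D_u(t)|\le1$ for all $t$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and $\lambda^2=1/(64L)$, we get

$$\frac{\Phi(x+\delta u)}{\Phi(x)}=\mathbb E\big[e^{\varepsilon\lambda\delta D_u(t)}\big]\le1+\delta\lambda\,\mathbb E[\varepsilon D_u(t)]+\frac{\delta^2}{2m}.$$

Next, $\|u\|_2=1$ and $V(x)\le1+m/4\le m$, so

$$\frac{V(x+\delta u)}{V(x)}\le1+\delta\,\frac{\sum_Su_S(1-2x_S)}{V(x)}-\frac{\delta^2}{m}.$$

Applying $\ln z\le z-1$ to both ratios gives

$$F(x+\delta u)\le F(x)+\delta\,\nabla F(x)\cdot u-\frac{\delta^2}{2m}.$$

All of this holds equally for $-u$, so we choose the sign for which $\nabla F(x)\cdot u\le0$. ∎

**The Algorithm.** Start at $x=x^*$. While $x$ is not integral, take $u$ from Lemma 2.6 and move to $x+\delta u$, with the largest $\delta\le1$ that stays in $P$.

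The potential never increases, and integral coordinates never change. A step with $\delta<1$ sends a fractional coordinate to $0$, so there are at most $M$ such steps. A step with $\delta=1$ lowers $F$ by at least $1/(2M)$, so there are at most $2MF(x^*)$ such steps. The algorithm therefore ends at an integral $X$ with $F(X)\le F(x^*)$, and (2.4) gives the claimed bound. Appendix A.2 shows that polynomially many bits of precision suffice. This proves Theorem 2.1. ∎

## 3 Improving the Factor 3

To prove Theorem 1.2, we cut the blocks so that the total penalty is small. Fix a page, and let

$$Y(t)=y(0,t],\qquad h(t)=2^{\lfloor Y(t)\rfloor}/\sigma(t).$$

For each integer $j\ge1$, let $t_j$ be the first time with $h(t_j)\ge2^j$. Given $\theta\in\{1,\dots,K\}$, cut the blocks at $0,\,t_\theta,\,t_{\theta+K},\,t_{\theta+2K},\dots$. Exposed times and penalties are defined as before.

**Lemma 3.1.** *Every block has mass between $1$ and $2K$. For every $r$, the average of $\pi(r)$ over $\theta$ is at most $4\sigma(r)/K$.*

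*Proof.* By (2.1), the condition $h(t)\ge2^j$ fails while $Y(t)<j$ and holds once $Y(t)\ge j+K-2$. So $j\le Y(t_j)<j+K-1$, which gives the first claim.

For a given $\theta$, let $t_j$ be the first cut after $r$, and write $j=j(\theta)$. Then $h(r)<2^j$. If $r$ is exposed, then $Y(t_j)<Y(r)+1$, and so

$$\pi(r)=\sigma(t_j)\le2^{\lfloor Y(r)\rfloor+1-j}=2\sigma(r)\cdot h(r)2^{-j}.$$

The integers $j(\theta)$ are distinct, since $j(\theta)\equiv\theta\pmod K$. Thus the numbers $h(r)2^{-j(\theta)}$ are distinct terms of a geometric progression with ratio $1/2$, all below 1. They sum to at most 2, so the penalties sum to at most $4\sigma(r)$. ∎

Use the same $\theta$ for all pages, and choose the value that minimizes $\sum_{p,r}w_{pr}\pi_p(r)$. Lemma 2.4 applies with $2K$ in place of $K$, also in the definitions of $H$ and $L$. It gives $c\cdot x^*\le(1+4/K)\mathrm{OPT}$. Theorem 2.1 and Lemmas 2.1 and 2.2 then give cost $(1+4/K)\mathrm{OPT}+O(\log^{1.5}n)$. Since $K=\Theta(\log n)$, this proves Theorem 1.2. ∎

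As $K\ge4$, the cost is at most $2\cdot\mathrm{OPT}+C\log^{1.5}n$ for a constant $C$. For every $\gamma>0$, this implies the bound

$$(2+\gamma)\mathrm{OPT}+O\Big(\sqrt{\log_{1+\gamma}n\cdot\log\log n}\;\log n\Big)$$

of [3, Theorem 1.2]. Indeed, if $\gamma\ge C\log^{1.5}n$, our additive term is at most $\gamma\cdot\mathrm{OPT}$. Otherwise $\log_{1+\gamma}n\cdot\log\log n=\Omega(\log n)$.

## A Deferred Proofs from Section 2

### A.1 Shortening the Horizon: Proof of Lemma 2.2

Split time into epochs of length $T=n^3$. The epoch that starts at $s$ owns the arrival times $s,\dots,s+T-1$ and the slots $s+1,\dots,s+T$. Call a request *marginal* if it arrives at one of the first $n$ or last $n^2$ times of its epoch. By averaging, one of the $T$ alignments of the epochs gives the marginal requests total weight at most $(n+n^2)/T\le2/n$. Use such an alignment. The first epoch may start before time 0, in which case broadcasts in slots $t\le0$ serve nothing and are dropped at the end.

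Run the given algorithm separately on the requests of each nonempty epoch. Let $R_{pr}$ be the resulting response times. An optimal schedule for the whole instance also gives a schedule for each part, so

$$\sum_{p,r}w_{pr}R_{pr}\le\rho\cdot\mathrm{OPT}+\beta.$$

In the slots of each epoch, follow that epoch's schedule, with one change. Within the first $n$ slots, keep only the last broadcast of each page, and fill the free slots with the missing pages. Every page then appears in those $n$ slots. Only the nonempty epochs and their successors need this treatment, so the construction takes polynomial time.

Consider a request of the epoch starting at $s$, served in slot $t$ by that epoch's own schedule.

- If $s+n<t\le s+T$, it is not delayed.
- If $t\le s+n$, it is marginal and is now served by slot $s+n$.
- If $t>s+T$, it is now served by slot $s+T+n$. Either it is marginal or $R_{pr}>n^2$.

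So a marginal request is delayed by at most $n$, and any other by at most $R_{pr}/n$. Since $\mathrm{OPT}\le n$, the cost is at most

$$(1+1/n)(\rho\cdot\mathrm{OPT}+\beta)+2\le\rho\cdot\mathrm{OPT}+\rho+2\beta+2.\qquad∎$$

### A.2 Running the Descent in Finite Precision

Let $G(x)=F(x)+m(x)/(8M)$, where $m(x)$ counts the fractional coordinates of $x$. Gaussian elimination and Gram–Schmidt without normalization give an orthogonal basis $z_1,\dots,z_d$ of $U$ consisting of integer vectors. They depend only on the input and the set $A$, and their bit length is polynomial in the input length.

For each $z=\pm z_i$, form a candidate $x+\eta z$. Here $\eta$ is the smaller of the largest step that stays in $P$ and the power of two that scales $z$ to a length in $(1/2,1]$. By Lemma 2.6, some candidate either lowers $F$ by at least $1/(8M)$, or lowers $m(x)$ without raising $F$. In both cases it lowers $G$ by at least $1/(8M)$.

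Evaluate $G$ at every candidate to within $1/(32M)$, and move to the one with the least computed value. This lowers $G$ by at least $1/(16M)$. Since $G\ge0$, we reach an integral $X$ within $16M\,G(x^*)$ steps. It satisfies $F(X)\le F(x^*)+1/8$, which suffices by (2.4). Each step multiplies a common denominator of the coordinates of $x$ by a power of two that is at most $2\|z\|_2$, or by the absolute value of an entry of $z$. So all numbers keep polynomial bit length. ∎
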